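# High Probability Lower Bounds for SGD under the PL Condition: No Step Size Schedule Removes the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

On a $\beta$-smooth objective with Polyak–Łojasiewicz (PL) constant $\mu$, stochastic gradient descent (SGD) with noise level $\sigma$ reaches error $O(\kappa\sigma^2/(\mu T))$, where $\kappa=\beta/\mu$. This is $\kappa$ times the strongly convex rate. We show that SGD pays this factor in the setting of Li & Liu (2022), where every sample loss is smooth and general oracle lower bounds do not apply.

For every large $\kappa$ we construct one problem in the plane, with two samples and additive noise. For every $T\ge\kappa$ and all deterministic step sizes at most $2/\beta$, every average of its iterates has error $\Omega(\kappa\sigma^2/(\mu T))$ with probability $1-e^{-\Omega(\kappa)}$. A three-dimensional variant is PL on every training set and gives the same bound on the excess risk for nonincreasing steps. For the schedule of Li & Liu and sub-Weibull noise with $\theta\ge1$, we determine the noise terms of the high probability rate up to constants. For Lipschitz Hessians and bounded noise, we prove bounds that match up to logarithms and reveal an intermediate $T^{-4/3}$ phase.

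## 1. Introduction

The PL condition is a standard route to fast rates in nonconvex learning. Under it, Li & Liu (2022, Theorem 3.7) prove that SGD with sub-Weibull noise has optimization error $\tilde O(1/T)$ with high probability, and they build their fast excess risk bounds on this result. With constants restored, their bound contains the term $\kappa\sigma^2/(\mu T)$. The factor $\kappa$ is absent for strongly convex problems (Stich, 2019), and it can be far larger than all the logarithms.

There are three reasons to suspect that this factor is an artifact. Li & Liu assume that each sample loss is smooth, which lets variance reduction remove $\kappa$ from the leading term (Li et al., 2021). They also assume the PL condition on every training set, a strong structural requirement. Finally, a twice continuously differentiable PL function with a unique minimizer is locally strongly convex, so one expects the factor to fade on any fixed problem.

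This paper shows that, under their assumptions, SGD cannot avoid the factor. Our contributions are the following.

(1.) We give a fixed planar problem on which no deterministic schedule with steps at most $2/\beta$, and no averaging rule, beats $\kappa\sigma^2/(\mu T)$ by more than a constant at any horizon $T\ge\kappa$.

(2.) We give a problem in $\mathbb R^3$ whose population risk and empirical risks are all PL with the same constant. With nonincreasing steps, SGD needs $\Omega(\kappa^2)$ passes over the data to match empirical risk minimization.

(3.) For the schedule of Li & Liu and $\theta\ge1$, we remove every factor of $\log T$ and their gradient assumption, and we show that each remaining noise term is necessary.

(4.) For $\rho$-Lipschitz Hessians and bounded noise, we show that tuned SGD replaces $\kappa$ by $\min\{\kappa,(\rho^2\sigma^2/(\mu^4T))^{1/3}\}$ up to logarithms, provided this quantity is large and $T\gtrsim\kappa\log T$.

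Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

### 1.1. Related Work

**Upper Bounds under the PL Condition.** The rate $\kappa\sigma^2/(\mu T)$ goes back to Karimi et al. (2016). High probability versions are due to Madden et al. (2024) for sub-Gaussian noise, Li & Liu (2022) for sub-Weibull noise, and Tong et al. (2026) for heavier tails. Rebjock & Boumal (2024) describe the local geometry of $C^2$ PL functions. Kassing & Kruse (2026) use it to recover strongly convex asymptotic rates when the noise vanishes at the minimizers.

**Lower Bounds.** The closest result is that of Masiha et al. (2026), who prove that the factor $\kappa$ is necessary for general bounded-variance oracles. Ou & Wang (2026) study oracle complexity under heavy tails. With smooth sample losses, however, PAGE reaches error $\epsilon$ using $\tilde O(m+\kappa\sqrt m)$ gradients, where $m=\sigma^2/(\mu\epsilon)$ (Li et al., 2021). A lower bound of order $\kappa m$ must then use the dynamics of SGD.

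Drori & Shamir (2020) prove lower bounds specific to SGD without the PL condition. Their nonconvex instance depends on the schedule and has dimension $T$. Ge et al. (2019) show that polynomial schedules lose a condition number on least squares, but averaging repairs that loss.

**Borrowed Ideas.** Our landscape is inspired by the fluctuating barriers studied in statistical physics (Reimann, 2002). Appendix C.2 uses truncated moment generating functions, as in Bakhshizadeh et al. (2020). Appendix C.3 adapts the splitting of a local quadratic model into convex and concave parts from Fang et al. (2019).

## 2. Preliminaries

### 2.1. Notations

Let $f(\cdot;z):\mathbb R^d\to[0,\infty)$ be a loss and $S=(z_1,\dots,z_n)$ a training set. The empirical risk is $F_S=\frac1n\sum_if(\cdot;z_i)$ and the population risk is $F=\mathbb E_{z\sim P}f(\cdot;z)$. SGD is the iteration
$$w_1=0,\qquad w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{j_t}),$$
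with independent indices $j_t$ uniform on $\{1,\dots,n\}$. A *schedule* is a sequence $\eta_1,\dots,\eta_T\in[0,2/\beta]$. It may depend on $T$, $f$ and $S$, but not on the indices.

We write $\Delta(w)=F_S(w)-\min F_S$ and $\zeta_t=\nabla f(w_t;z_{j_t})-\nabla F_S(w_t)$. The convex hull of $w_1,\dots,w_{T+1}$ is $\mathcal H_T$. The letters $c,C$ denote positive absolute constants, and $c_\theta,C_\theta$ depend only on $\theta$.

### 2.2. Assumptions

**Assumption 2.1 (Smoothness).** Each $\nabla f(\cdot;z)$ is $\beta$-Lipschitz.

**Assumption 2.2 (PL Condition).** For all $w$, $\|\nabla F_S(w)\|^2\ge4\mu\Delta(w)$. We set $\kappa=\beta/\mu\ge2$.

**Assumption 2.3 (Noise).** One of the following holds for all $t$.

(a.) Given the past, $\mathbb E\exp\big((\|\zeta_t\|/K)^{1/\theta}\big)\le2$.

(b.) $\|\zeta_t\|\le\sigma$.

*Remark 2.4.* The normalizations are those of Li & Liu (2022). Case (b) implies case (a) for every $\theta$, with $K=\sigma/(\log2)^\theta$. Case (a) with $\theta<1$ implies case (a) with parameters $(1,3K)$.

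## 3. Main Results

Sections 3.1 and 3.2 give the lower bounds for optimization and for learning. Sections 3.3 and 3.4 give matching bounds under heavy tails and under additional smoothness.

### 3.1. A Lower Bound for Every Schedule

**Theorem 3.1.** *Let $\beta,\mu,\sigma>0$ with $\kappa\ge C$. There are a loss on $\mathbb R^2$ and a training set of two samples that satisfy Assumptions 2.1, 2.2 and 2.3(b), with $\Delta(w_1)\le\sigma^2/\mu$ and noise independent of $w$, such that the following holds. For every $T\ge\kappa$ and every schedule, with probability at least $1-e^{-c\kappa}$,*
$$\min_{w\in\mathcal H_T}\Delta(w)\ge c\,\frac{\kappa\sigma^2}{\mu T}.$$

*Remark 3.2.* The problem is chosen before the horizon and the schedule. The theorem therefore covers warm-up, step decay and restarts, followed by any choice of iterate or weighted average. All stochastic gradients along the trajectory have norm at most $2\sigma$. Thus Assumption 2.8 of Li & Liu holds, and the clipping in their Theorem 3.19 is never active.

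*Remark 3.3.* The landscape is a narrow valley whose floor slopes gently to the minimizer. Both walls carry barriers across the direction of descent. The PL condition holds on the floor because of the slope, and on the walls because they are steep.

Noise pushes the iterate onto the walls, so it passes a barrier only while the noise is well averaged. Where the floor has width $\ell$, this takes about $\ell^{-2}$ samples per barrier. Halving the distance to the minimizer requires passing about $\kappa$ barriers.

### 3.2. Learning with the PL Condition on Every Sample

The planar problem is PL for the given training set. One more dimension gives the condition for all training sets.

**Theorem 3.4.** *Let $\beta,\mu,\sigma>0$ with $\kappa\ge C$, and let $P$ be uniform on $\{-1,1\}$. There is a loss on $\mathbb R^3$ with the following properties.*

*(a.) Assumptions 2.1, 2.2 and 2.3(b) hold for every $n$ and every $S$. The population risk is PL with the same $\mu$, and $\|\nabla f(w^*;z)\|\le\sigma$ at its minimizer $w^*$.*

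*(b.) The empirical risk minimizer has expected excess risk at most $C\sigma^2/(\beta n)$.*

*(c.) Suppose $|\frac1n\sum_iz_i|\le\frac12$, which has probability at least $1-2e^{-n/8}$. For every $T\ge\kappa$ and every nonincreasing schedule, with probability at least $1-e^{-c\kappa}$, all $w\in\mathcal H_T$ satisfy*
$$\min\{\Delta(w),\,F(w)-F(w^*)\}\ge c\,\frac{\kappa\sigma^2}{\mu T}.$$
*The bound on $F$ also holds if each step uses a fresh sample from $P$.*

*Remark 3.5.* This problem meets the empirical PL, population PL and Bernstein conditions of Li & Liu (2022). The leading term of their Theorem 3.15 is $\sigma^2/(\mu n)$, and reaching it here takes $\Omega(\kappa n)$ steps. Matching the empirical risk minimizer takes $\Omega(\kappa^2n)$ steps. In particular, iterate averaging, which is asymptotically efficient on regular problems (Polyak & Juditsky, 1992), loses a factor of order $\kappa^2$ in one pass.

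### 3.3. Sharp Rates with Heavy Tails

**Theorem 3.6.** *Let $\theta\ge1$, $\eta_t=2/(\mu(t+t_0))$ and $T\ge t_0\ge4\kappa$. For $\delta\in(0,1)$ define*
$$\mathcal R=\frac{K^2}{\mu}\left(\frac{\kappa+\log(2/\delta)}{T}+\frac{\kappa\log^{2\theta}(2/\delta)}{T^2}\right).$$

*(a.) Under Assumptions 2.1, 2.2 and 2.3(a), with probability at least $1-\delta$,*
$$\Delta(w_{T+1})\le \frac{2t_0^2\Delta(w_1)}{T^2}+C_\theta\mathcal R.$$

*(b.) If $\delta\le1/100$, some problem satisfying these assumptions, with $\Delta(w_1)\le K^2/\mu$, has $\Delta(w_{T+1})\ge c_\theta\mathcal R$ with probability at least $\delta$. The problem and its sample size may depend on $T$ and $\delta$.*

*Remark 3.7.* For $\theta>1$, Li & Liu obtain
$$O\big(\log^{\theta+3/2}(1/\delta)\,\log^{3(\theta-1)/2}(T/\delta)\,\log^{1/2}(T)/T\big)$$
under an additional bound on $\eta_t\|\nabla F_S(w_t)\|$. Theorem 3.6 shows how far the noise terms can be improved. The tail index affects only the constants and the $T^{-2}$ term, while $\kappa$ stays in the leading term.

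### 3.4. Losses with Lipschitz Hessians

The losses in Theorems 3.1 and 3.4 are not $C^2$ at the minimizer. We now measure how much a $\rho$-Lipschitz Hessian helps. Put
$$\kappa_T=\min\Big\{\kappa,\ \Big(\frac{\rho^2\sigma^2}{\mu^4T}\Big)^{1/3}\Big\}.$$

**Theorem 3.8.** *Consider problems satisfying Assumptions 2.1, 2.2 and 2.3(b), with $\Delta(w_1)\le\sigma^2/\mu$ and with $\nabla^2F_S$ being $\rho$-Lipschitz in operator norm.*

*(a.) Let $T\ge2$, $T\ge128\kappa\log T$ and $\eta_t=64\log T/(\mu T)$. On every such problem, in any dimension, with probability at least $1-\delta$,*
$$\Delta(w_{T+1})\le C\,\frac{\sigma^2}{\mu T}\Big(1+\Big(\frac{\rho^2\sigma^2}{\mu^4T}\Big)^{1/3}\Big)\log^4(T/\delta).$$

*(b.) Let $T\ge\kappa$ and $\kappa_T\ge C$. There is such a problem in $\mathbb R^2$, depending on $T$ and with two $C^\infty$ sample losses, on which every schedule gives*
$$\min_{w\in\mathcal H_T}\Delta(w)\ge c\,\frac{\kappa_T\sigma^2}{\mu T}$$
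*with probability at least $1-e^{-c\kappa_T}$.*

*Remark 3.9.* Combine this with Theorem 3.6(a), taking $t_0=4\kappa$. When $\kappa_T\ge C$ and $T\ge128\kappa\log T$, the worst-case error of optimally tuned SGD is $\kappa_T\sigma^2/(\mu T)$ up to logarithms.

The full factor $\kappa$ persists until $T\approx\rho^2\sigma^2/(\mu\beta^3)$. The error then decays as $T^{-4/3}$, and it reaches the strongly convex rate only at $T\approx\rho^2\sigma^2/\mu^4$.

## 4. Conclusions

The factors of $\log T$ in the PL optimization bound of Li & Liu (2022) can be removed, but the condition number cannot. It survives smooth sample losses, the PL condition on every training set, tuning and averaging. Our lower bounds concern single-sample SGD with predetermined steps, and they use noise of rank one. They do not address momentum, minibatches, adaptive steps or isotropic noise.

## A. Some Basic Lemmas

**Lemma A.1** (Kolmogorov–Rogozin; see Esseen, 1968). *Let $\mathcal Q(X,l)=\sup_x\mathbb P(x\le X\le x+l)$. For independent real $X_i$ and $0<l_i\le l$,*
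$$\mathcal Q\Big(\sum_iX_i,l\Big)\le Cl\Big(\sum_il_i^2\big(1-\mathcal Q(X_i,l_i)\big)\Big)^{-1/2}.$$

**Lemma A.2** (Pinelis, 1994). *If $X_i$ are martingale differences in $\mathbb R^d$ with $\|X_i\|\le b_i$ for constants $b_i$, then*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ib_i^2}\Big).$$

## B. The Hard Instance

### B.1. Construction

Fix $\alpha=1/10$, $\gamma=1/1000$, a real $N\ge11/\gamma$ and a cutoff $\varsigma\ge0$. Fix an even $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $[-1,1]$, $\psi=1$ outside $(-2,2)$ and $|\psi'|\le2$. For $y>0$ set
$$\ell=y/N,\qquad\phi=N\log y,\qquad\Gamma(u,y)=\ell^2\,\psi(u/\ell)\,\psi(y/\varsigma)\sin\phi .$$
The factor $\psi(y/\varsigma)$ is read as $1$ when $\varsigma=0$. For $y\le0$ set $\Gamma=0$.

We treat two cases together.

- In the *planar* case, $x\in\mathbb R$, $A=1$ and $v=1$.
- In the *spatial* case, $x\in\mathbb R^2$, $A=\mathrm{diag}(1,2)$ and $v=(-1,1)$.

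With $\mathbf 1$ the all-ones vector, define
$$h(x,y;z)=\tfrac12\langle x-z\mathbf 1,A(x-z\mathbf 1)\rangle+\alpha\Big(\frac{\gamma y^2}{2N}+\Gamma(\langle v,x\rangle,y)\Big),\qquad H=h(\cdot,\cdot;0).$$
If $z$ is a random sign with mean $\bar z$ and $\bar z\langle v,\mathbf 1\rangle=0$, then
$$\mathbb E\,h(x,y;z)=H(x-\bar z\mathbf 1,y)+\text{const}.\tag{1}$$
This applies to $\bar z=0$ in the planar case and to every $\bar z$ in the spatial case.

**Lemma B.1.** *The function $h$ is nonnegative and has a $C$-Lipschitz gradient. If $\varsigma>0$, it is $C^\infty$ and has a $(CN/\varsigma)$-Lipschitz Hessian. Moreover, $H$ vanishes only at the origin, and*
$$\frac{\alpha\gamma y^2}{4N}\le H(x,y)\le\frac{2N}{\alpha\gamma}\|\nabla H(x,y)\|^2.\tag{2}$$

*Proof.* For $y>0$, differentiating and using $|s\psi'(s)|\le4$ gives
$$|\partial_u\Gamma|\le2\min\{\ell,|u|\},\qquad\big|\partial_y\Gamma-\ell\,\psi(u/\ell)\psi(y/\varsigma)\cos\phi\big|\le10\ell/N.\tag{3}$$
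Since $\psi'$ has compact support and $\partial_y\phi=1/\ell$, derivatives of $\Gamma$ of order $j\le3$ are bounded by $C\ell^{2-j}$. So $\nabla\Gamma$ extends continuously by zero to $y\le0$ and is Lipschitz. If $\varsigma>0$, then $\Gamma$ vanishes for $\ell\le\varsigma/N$, which gives the Hessian bound.

Next, $|\Gamma|\le y^2/N^2\le\gamma y^2/(4N)$. This gives $h\ge0$, the unique zero of $H$, the left side of (2), and
$$H\le\|x\|^2+\alpha\gamma y^2/N.$$

Let $u=\langle v,x\rangle$. By (3) and $\|v\|^2\le2$, we have $\|\nabla_xH\|\ge(1-4\alpha)\|x\|\ge\|x\|/2$. If $y\le0$ or $|u|\le\ell$, then $\partial_yH=\alpha\gamma y/N$. Otherwise $\|x\|/2\ge\ell/(2\sqrt2)\ge\alpha\gamma y/N$. In all cases,
$$\|\nabla H\|\ge\max\{\|x\|/2,\ \alpha\gamma|y|/N\}.$$
Hence $H\le(4+N/(\alpha\gamma))\|\nabla H\|^2$, which implies (2). □

### B.2. Dynamics

Start at $(x_1,y_1)=(0,N)$ and iterate
$$(x_{t+1},y_{t+1})=(x_t,y_t)-a_t\nabla h(x_t,y_t;s_t).$$
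The steps $a_t\in[0,1/100]$ are deterministic. The signs $s_t$ are i.i.d. with $\mathbb P(s_t=1)\in[1/4,3/4]$.

**Proposition B.2.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $T\ge N$, $\lambda=\sqrt{\varepsilon N/T}$ and $\varsigma\le N\lambda/2$. In the spatial case, assume the steps are nonincreasing. Then*
$$\mathbb P\big(y_t>N\lambda\text{ for all }t\le T+1\big)\ge1-2e^{-N/200}.$$

The rest of Appendix B proves this. Since $\lambda^2\le\varepsilon$, we may assume that $\lambda$ is below any fixed absolute constant.

Write $u_t=\langle v,x_t\rangle$ and $\psi_t=\psi(u_t/\ell_t)\psi(y_t/\varsigma)$. By (3), $y_{t+1}=y_t(1-\alpha a_tq_t/N)$ for some $q_t$ with $|q_t-\gamma-\psi_t\cos\phi_t|\le10/N$. Thus $|q_t|\le2$ and $y_t$ stays positive. Taking logarithms gives
$$\phi_{t+1}-\phi_t=-\alpha a_t(\gamma+\psi_t\cos\phi_t+r_t),\qquad|r_t|\le11/N\le\gamma.\tag{4}$$
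In particular, $|\phi_{t+1}-\phi_t|\le0.002$.

We compare $x_t$ with the linear process
$$\hat x_1=0,\qquad\hat x_{t+1}=\hat x_t-a_tA(\hat x_t-s_t\mathbf 1),\qquad\xi_t=\langle v,\hat x_t\rangle .$$
The coordinates of $\hat x_t$ stay in $[-1,1]$. By (3),
$$\|x_{t+1}-\hat x_{t+1}\|\le(1-a_t)\|x_t-\hat x_t\|+0.3\,a_t\ell_t .$$
Also $\ell_{t+1}\ge(1-a_t/5)\ell_t$. Induction now gives
$$\|x_t-\hat x_t\|\le\ell_t/2,\qquad|u_t-\xi_t|\le\ell_t.\tag{5}$$

By (4), the phase does not increase when $\cos\phi_t\ge0$. So $\phi_t\le\phi_1+7$ and $\ell_t\le2$. Together with (3) and (5), this gives
$$\|\nabla h(x_t,y_t;\pm1)\|\le10.\tag{6}$$

### B.3. Quiet Windows

The *mass* of a set of times is the sum of its steps $a_t$. Split $\{1,\dots,T\}$ into consecutive *windows*, closing each as soon as its mass reaches $1/10$, and discard an incomplete final piece. Every window has mass at most $1/8$.

Call a time $t$ *loud* if $|\xi_t|>6\lambda$. Call a window *quiet* if its loud times have mass at most $\gamma$.

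**Lemma B.3.** *If $y_t\le N\lambda$ for some $t\le T+1$, then at least $N/10$ windows are quiet.*

*Proof.* The phase must descend through the range corresponding to $\ell\in[\lambda,2\lambda]$, which has length $N\log2$. This range contains at least $N/10$ disjoint intervals of length $2\pi/3$ on which $\cos\le-1/2$.

Fix one such interval $[p,p']$. Let $t_2$ be the first time with $\phi_{t_2}\le p$, and let $t_1-1$ be the last earlier time at which $\phi\ge p'$. Then $\phi_t\in(p,p')$ for $t_1\le t<t_2$, and $\phi_{t_2}-\phi_{t_1}\le-2$.

At a loud time in $[t_1,t_2)$, (5) gives $|u_t|>2\ell_t$. Also $y_t\ge2\varsigma$, so $\psi_t=1$. Let $W$ be the mass of $[t_1,t_2)$ and $W'$ its loud mass. Summing (4) gives
$$-2\ge\alpha(-2\gamma W+W'/2).$$
Therefore $W\ge1$ and $W'<4\gamma W$.

The interval $[t_1,t_2)$ contains at least $8(W-1/4)\ge4W$ whole windows, so one of them is quiet. Different phase intervals give disjoint time intervals. □

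Call a time *long* if $a_t>\lambda^{1/3}$. A window is *fine* if its times that are not long have mass at least $1/20$. Otherwise it is *coarse*, and its long times have mass above $1/20$.

**Lemma B.4.** *Given all earlier signs, a fine window with $m$ times is quiet with probability at most $Cm\lambda^2$.*

*Proof.* Let $J$ be the set of its times with $1/(40m)\le a_t\le\lambda^{1/3}$. The mass of $J$ is at least $1/40$.

Give $t\in J$ the weight $\min\{a_t,\lambda\}^2/\lambda^2\le1$. Split $J$ in order into blocks, closing each when its weight reaches an absolute constant $M$ chosen below. The last block may be incomplete. Comparing each step with its weight shows that every block has mass at most
$$\epsilon'=(M+1)\max\{40m\lambda^2,\lambda^{1/3}\}.$$
If $\epsilon'>1/200$, then $m\lambda^2\ge c$ because $\lambda$ is small, and the claim is trivial. Assume $\epsilon'\le1/200$.

For $i<t$ in the same window, the coefficient of $s_i$ in $\xi_t$ is
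$$a_i\prod_{i<r<t}(1-a_r)\qquad\text{or}\qquad a_i\Big(2\prod_{i<r<t}(1-2a_r)-\prod_{i<r<t}(1-a_r)\Big)$$
in the planar and spatial cases respectively. Both are at least $a_i/2$, since the window has mass at most $1/8$.

Let $t$ lie in block $k\ge2$, and condition on all signs outside block $k-1$. Apply Lemma A.1 with $l=12\lambda$ and $l_i=\min\{a_i,\lambda\}/2$. Each summand has $\mathcal Q(X_i,l_i)\le3/4$. So $t$ fails to be loud with probability at most $C/\sqrt M$. Fix $M$ so that this is at most $1/2$.

Let $W_k$ be the mass of block $k$ and $W'_k$ its loud mass. Let $\mathcal G_k$ be generated by the signs up to the end of block $k$, with $\mathcal G_0$ generated by those before the window. Then $W'_k$ is $\mathcal G_k$-measurable, and
$$0\le W'_k\le W_k,\qquad\mathbb E[W'_k\mid\mathcal G_{k-2}]\ge W_k/2\quad(k\ge2).$$

The blocks with $k\ge2$ have total mass at least $1/50$. One parity class of them therefore has conditional means summing to at least $1/200$. If the window is quiet, the loud mass of this class is at most $1/1000$. Since $\sum_kW_k^2\le\epsilon'$, Lemma A.2 bounds the probability of this deviation by
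$$2e^{-c/\epsilon'}\le2e^{-c'/(m\lambda^2)}+2e^{-c'\lambda^{-1/3}}\le Cm\lambda^2.\qquad\square$$

**Lemma B.5.** *In the planar case, no coarse window is quiet. In the spatial case with nonincreasing steps, the probability that at least $N/20$ coarse windows are quiet is at most $e^{-N/200}$.*

*Proof.* **Planar case.** Here $\xi_{t+1}=(1-a_t)\xi_t+a_ts_t$, so $|\xi_{t+1}-\xi_t|\le2a_t$. If $t$ is long and not loud, then
$$|\xi_{t+1}|\ge a_t-6\lambda\ge6\lambda+a_t/2.$$
Before the next time that is not loud, there must be a run of loud times of mass at least $a_t/4$. These runs are disjoint for different $t$. Within a window, all but the last of them lie in that window. The long times of a quiet window thus have mass at most $\gamma+4\gamma+1/100<1/20$.

**Spatial case.** Let $o_t$ be the first coordinate of $\hat x_t$. Then
$$\xi_{t+1}=(1-2a_t)\xi_t+a_t(s_t-o_t).$$
A quiet coarse window contains consecutive long times $t,t+1$, neither of which is loud. Otherwise, by monotonicity, each long time that is not loud either starts the window or can be charged to a loud predecessor. The long mass would then be at most $2\gamma+1/100<1/20$.

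For such a $t$, the recursion gives $|s_t-o_t|\le12\lambda^{2/3}$. On the other hand,
$$|s_t-o_t|=\prod_{i<t}(1-a_i)+\sum_{i<t}a_i(1-s_ts_i)\prod_{i<r<t}(1-a_r).$$
Put $L=\lfloor12\log(1/\lambda)\rfloor$, so that $0.99^L\ge\lambda^{1/4}$. If $t\le L$, or if $s_i\ne s_t$ for some $i\in[t-L,t)$, then the right side is at least $\lambda^{7/12}>12\lambda^{2/3}$. Hence $s_{t-L}=\dots=s_t$.

Extend the signs to an infinite i.i.d. sequence, and let $\Lambda_i$ be the length of its $i$-th maximal constant run. The number of quiet coarse windows is at most $Z=\sum_{i\le T}(\Lambda_i-L)_+$. Given the earlier runs, $\mathbb P(\Lambda_i\ge j)\le(3/4)^{j-1}$. So, conditionally,
$$\mathbb E\,(7/6)^{(\Lambda_i-L)_+}\le1+10(3/4)^L\le1+\lambda^2 .$$
Thus $\mathbb E(7/6)^Z\le e^{T\lambda^2}=e^{\varepsilon N}$. Markov's inequality gives the claim for $\varepsilon\le1/500$. □

*Proof of Proposition B.2.* The bounds in Lemma B.4 sum over the windows to at most $CT\lambda^2=C\varepsilon N$. Put $j=\lceil N/20\rceil$. By successive conditioning and a union bound over sets of $j$ windows, the probability that at least $j$ fine windows are quiet is at most
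$$\frac{(C\varepsilon N)^j}{j!}\le(20eC\varepsilon)^j\le e^{-N/20}$$
for small $\varepsilon$. Combine this with Lemmas B.3 and B.5. □

## C. Proof of Main Results

### C.1. Proofs of Theorems 3.1, 3.4 and 3.8(b)

Let $\bar\kappa=\kappa$ for Theorems 3.1 and 3.4, and $\bar\kappa=\kappa_T$ for Theorem 3.8(b). For a large absolute constant $C_1$, set
$$b=\frac{\mu\bar\kappa}{C_1},\qquad N=\frac{\alpha\gamma b}{8\mu},\qquad\sigma_0=\frac\sigma5,\qquad f(w;z)=\frac{\sigma_0^2}{b}\,h\Big(\frac{b}{\sigma_0}w+(0,N);z\Big).$$
The hypotheses give $11/\gamma\le N\le T$.

By Lemma B.1, $f$ is $\beta$-smooth. By (1) and (2), every risk to which (1) applies is PL with constant $b\alpha\gamma/(8N)=\mu$. Its initial gap is at most $(\sigma_0^2/b)(2+\alpha\gamma N)\le\sigma^2/\mu$. The noise equals $-\sigma_0(z-\bar z)(A\mathbf 1,0)$, which is independent of $w$ and has norm at most $\sigma$.

SGD on $f$ is the iteration of Appendix B.2 with $a_t=b\eta_t\le1/100$. By (6), its stochastic gradients have norm at most $2\sigma$.

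On the event of Proposition B.2, every convex combination of iterates has $y>N\lambda$. By (1) and (2), its suboptimality for each of these risks is at least
$$\frac{\sigma_0^2}{b}\cdot\frac{\alpha\gamma N\lambda^2}{4}=\frac{\alpha^2\gamma^2\varepsilon}{32}\cdot\frac{N\sigma_0^2}{\mu T}\ge c\,\frac{\bar\kappa\sigma^2}{\mu T}.$$
The event has probability at least $1-e^{-c\bar\kappa}$.

For Theorem 3.1, take the planar case with $S=(1,-1)$ and $\varsigma=0$. This problem does not depend on $T$.

For Theorem 3.4, take the spatial case with $\varsigma=0$. At the population minimizer, $\|\nabla f(w^*;z)\|=\sqrt5\,\sigma_0\le\sigma$. The empirical minimizer is $(x,y)=(\bar z\mathbf 1,0)$, and its excess risk $3\sigma_0^2\bar z^2/(2b)$ has mean at most $C\sigma^2/(\beta n)$. The signs satisfy the hypothesis of Appendix B.2 when $|\bar z|\le1/2$, and also under fresh sampling. Lemma A.2 bounds the probability that $|\bar z|>1/2$.

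For Theorem 3.8(b), take the planar case with $S=(1,-1)$ and $\varsigma=N\lambda/2$. By Lemma B.1, the squared Lipschitz constant of the Hessian is at most
$$\frac{Cb^4}{\sigma_0^2\lambda^2}\le\frac{C'b^3\mu T}{\sigma^2}\le\frac{C'\rho^2}{C_1^3}.$$
Here $C'$ does not depend on $C_1$, so this is at most $\rho^2$ for large $C_1$. □

### C.2. Proof of Theorem 3.6

**Part (a).** Write $g_t=\nabla F_S(w_t)$, $\bar T=T+t_0$ and $q=4\beta/\mu^2$. Define
$$V_t=(t+t_0-1)(t+t_0-2)\Delta(w_t),\qquad p_t=-\frac{2(t+t_0-1)}{\mu}g_t .$$
Smoothness, $\eta_t\le1/(2\beta)$ and the PL condition give
$$\Delta(w_{t+1})\le(1-\mu\eta_t)\Delta(w_t)-\eta_t\langle g_t,\zeta_t\rangle-\tfrac{\eta_t}4\|g_t\|^2+\beta\eta_t^2\|\zeta_t\|^2 .$$
As in Li & Liu (2022), multiply by $(t+t_0)(t+t_0-1)$ to obtain
$$V_{t+1}\le V_t+Y_t-\frac{\mu}{8\bar T}\|p_t\|^2,\qquad Y_t=\langle p_t,\zeta_t\rangle+q\|\zeta_t\|^2.\tag{7}$$
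Since $\|g_t\|^2\le2\beta\Delta(w_t)$, we also have $\|p_t\|^2\le4qV_t$.

Put $L=\log(4T/\delta)$, $B=KL^\theta$ and $X_t=(\|\zeta_t\|/K)^{1/\theta}$. With probability at least $1-\delta/2$, $X_t\le L$ for all $t\le T$. When $X_t\le L$, we have $\|\zeta_t\|\le BX_t/L$ and $\|\zeta_t\|^2\le B^2X_t/L$.

For a constant $D_\theta$ fixed below, define $\bar V$ and $\nu$ by
$$\bar V=2V_1+2D_\theta qK^2T+\frac{16D_\theta K^2\bar T\log(2/\delta)}{\mu}+36qB^2,\qquad\frac1\nu=\frac{8D_\theta K^2\bar T}{\mu}+\frac{6B\sqrt{q\bar V}}{L}.$$
Then $\nu qK^2\le1$. If $V_t\le\bar V$ and $X_t\le L$, then $\nu Y_t\le X_t/2$.

We use $e^r\le1+r+\frac12r^2e^{r_+}$ and $1+r+\frac12r^2\ge0$. Conditionally on the past, when $V_t\le\bar V$,
$$\mathbb E\big[e^{\nu Y_t}\mathbb I_{X_t\le L}\big]\le1+\nu\,\mathbb EY_t+\tfrac{\nu^2}2\,\mathbb E\big[Y_t^2e^{X_t/2}\big]\le\exp\big(D_\theta\nu qK^2+D_\theta\nu^2K^2\|p_t\|^2\big).$$
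The last step uses $\mathbb E\zeta_t=0$ and $\mathbb Ee^{X_t}\le2$, and it determines $D_\theta$.

By (7) and the choice of $\nu$, the process
$$\exp\big(\nu V_t-\nu D_\theta qK^2(t-1)\big)\prod_{i<t}\mathbb I_{X_i\le L},$$
stopped when $V_t>\bar V$, is a supermartingale. So the probability that all $X_t\le L$ and $V_{T+1}>\bar V$ is at most
$$\exp\big(-\nu(\bar V-V_1-D_\theta qK^2T)\big)\le\delta/2.$$
Here we used $6B\sqrt{q\bar V}\le\bar V/2+18qB^2$. Divide $\bar V$ by $\bar T(\bar T-1)\ge T^2$, and use $\bar T\le2T$ and $L^{2\theta}\le C_\theta(T+\log^{2\theta}(2/\delta))$.

**Part (b).** It suffices to attain each of the three terms of $\mathcal R$ separately. Put $\sigma=K(\log2)^\theta$, and note that $\eta_t\ge1/(\mu T)$.

*The term $\kappa/T$.* Use Theorem 3.1 if $\kappa\ge C$. Otherwise this term is at most a constant times $\log(2/\delta)/T$.

*The term $\kappa\log^{2\theta}(2/\delta)/T^2$.* Let $f(w;z)=\frac\beta2(w-z)^2$ and $n=\lfloor1/\delta\rfloor$. Take two samples equal to $\pm K\log^\theta(n/2)/\beta$ and the rest zero. Assumption 2.3(a) holds. With probability at least $1/n$, the last step uses a nonzero sample $z$ with $zw_T\ge0$. Then $|w_{T+1}|\ge\eta_TK\log^\theta(n/2)$, which gives the term.

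*The term $\log(2/\delta)/T$.* If $\log(1/\delta)>T$, the preceding term is larger. Otherwise let $f(w;z)=\mu(w-z)^2$ with samples $\pm\sigma/(2\mu)$. Then $w_{T+1}$ is a sum of independent signs whose coefficients, for $t>T/2$, are at least $c\sigma/(\mu T)$.

From these indices form $k=\lfloor\frac14\log(1/\delta)\rfloor$ disjoint groups of size at least $T/(4k)$. By symmetry and the Paley–Zygmund inequality, each group sum exceeds half its standard deviation with probability at least $3/32$. The remaining sum is nonnegative with probability at least $1/2$. Hence $w_{T+1}\ge c\sigma\sqrt{k/T}/\mu$ with probability at least $\frac12(3/32)^k\ge\delta$. □

### C.3. Proof of Theorem 3.8(a)

For a constant step $\eta\le1/(2\beta)$, set
$$L=\log(5T^3/\delta),\qquad\omega=\sigma L\sqrt\eta,\qquad\tau=\min\{1/\mu,\ (40^3\rho\omega)^{-2/3}\},\qquad R=40\,\omega\sqrt\tau .$$
We prove that, with probability at least $1-\delta$,
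$$\Delta(w_{T+1})\le e^{-\mu\eta T/64}\Delta(w_1)+\frac{C\omega^2}{\mu\tau}.\tag{8}$$
Substituting the stated $\eta$ then gives the theorem.

Smoothness gives
$$\Delta(w_{t+1})\le\Delta(w_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2\sigma^2.\tag{9}$$
If $\tau<\eta$, then (9) and the PL condition already imply (8). So assume $\tau\ge\eta$, which gives $R\ge40\eta\sigma$.

**Epochs.** We divide time into epochs. Consider one starting at time $s$. If $\|g_s\|\ge2\sigma$, it consists of one step, and (9) gives $\Delta(w_{s+1})\le(1-\mu\eta)\Delta(w_s)$.

Otherwise put $r_i=w_{s+i}-w_s$. End the epoch at the first $m\ge1$ with $\|r_m\|>R$, or $m=\lfloor\tau/\eta\rfloor$, or $s+m=T+1$. Each of its steps has length at most $\eta(3\sigma+\beta R)\le R$, so $\|r_m\|\le2R$.

Let $\mathbf H=\nabla^2F_S(w_s)$ and $Q(r)=\langle g_s,r\rangle+\frac12\langle r,\mathbf Hr\rangle$. For $\|r\|\le2R$, the choice of $\tau$ gives
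$$|F_S(w_s+r)-F_S(w_s)-Q(r)|\le2\omega^2,\qquad\|\nabla F_S(w_s+r)-\nabla Q(r)\|\le2\omega/\sqrt\tau.\tag{10}$$
Hence $r_{i+1}=r_i-\eta(\nabla Q(r_i)+\zeta_{s+i}+e_i)$ with $\|e_i\|\le2\omega/\sqrt\tau$.

Let $\Pi_+$ and $\Pi_-$ project onto the nonnegative and negative eigenspaces of $\mathbf H$, and put $\mathbf H_+=\mathbf H\Pi_+$. Define $u_0=0$ and
$$u_{i+1}=(I-\eta\mathbf H_+)u_i-\eta\Pi_+(\zeta_{s+i}+e_i),\qquad p_i=r_i-u_i,\qquad d_i=\nabla Q(p_i).$$
Then
$$p_{i+1}=p_i-\eta d_i-\eta\Pi_-(\zeta_{s+i}+e_i).\tag{11}$$
In particular, $\Pi_+d_{i+1}=(I-\eta\mathbf H_+)\Pi_+d_i$, so $\|\Pi_+d_i\|$ is nonincreasing. The vector $\Pi_-d_i=\Pi_-\nabla Q(r_i)$ is determined before step $s+i$.

**Concentration.** Let $Z_i=\eta\sum_{l<i}(I-\eta\mathbf H_+)^{i-1-l}\zeta_{s+l}$. With probability at least $1-\delta$, simultaneously for all starting times $s$ and all $0\le j<i\le T+1-s$,
$$\|Z_i\|\le2\omega\sqrt{\eta i},\qquad\|\mathbf H_+^{1/2}Z_i\|\le2\omega,$$
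$$-\eta\sum_{l=j}^{i-1}\langle\Pi_-d_l,\zeta_{s+l}\rangle\le\frac\eta4\sum_{l=j}^{i-1}\|\Pi_-d_l\|^2+2\omega^2 .$$
The first two bounds follow from Lemma A.2 and
$$\|\mathbf H_+^{1/2}(I-\eta\mathbf H_+)^k\|\le(\eta(k+1))^{-1/2}.$$
The third follows from Hoeffding's lemma with parameter $1/(2\sigma^2)$ and Markov's inequality. The union bound costs at most $5T^3e^{-L}=\delta$.

Adding the contributions of the $e_l$, we obtain for $i\le m$
$$\|u_i\|\le4\omega\sqrt{\eta i},\qquad\Big\|\eta\sum_{l<i}\Pi_-(\zeta_{s+l}+e_l)\Big\|\le4\omega\sqrt{\eta i},\qquad\|\mathbf H_+^{1/2}u_i\|\le6\omega.\tag{12}$$

**Progress in one epoch.** Put $D_j=\eta\sum_{l=j}^{m-1}\|d_l\|^2$ and $D=D_0$. The negative part of $\mathbf H$ can only decrease $Q$, so (11) gives
$$Q(p_{l+1})\le Q(p_l)-\tfrac34\eta\|d_l\|^2-\eta\langle\Pi_-d_l,\zeta_{s+l}+e_l\rangle .$$
Summing, and using $|\langle\Pi_-d_l,e_l\rangle|\le\frac14\|d_l\|^2+\|e_l\|^2$, we get
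$$Q(p_m)\le Q(p_j)-D_j/4+6\omega^2.$$
Since $\eta m\|\Pi_+d_m\|^2\le D$, (12) also gives
$$Q(r_m)=Q(p_m)+\langle\Pi_+d_m,u_m\rangle+\tfrac12\|\mathbf H_+^{1/2}u_m\|^2\le Q(p_m)+4\omega\sqrt D+18\omega^2 .$$

For $j<m$ we have $\|p_j\|\le2R$. With $\Delta'=\Delta(w_{s+m})$, (10) now yields
$$\Delta'\le\Delta(w_s+p_j)-D_j/4+4\omega\sqrt D+28\omega^2.\tag{13}$$
Taking $j=0$ gives
$$\Delta'\le\Delta(w_s)-D/8+60\omega^2.\tag{14}$$

For general $j<m$, (13) gives $\Delta'\le\Delta(w_s+p_j)+D+32\omega^2$. The PL condition and (10) give $4\mu\Delta(w_s+p_j)\le2\|d_j\|^2+8\omega^2/\tau$. Summing over $j$ and using $\mu\eta m\le1$, we find $\mu\eta m\Delta'\le2D+34\omega^2$. Adding $1/32$ of this inequality to (14) gives
$$(1+\mu\eta m/32)\,\Delta'\le\Delta(w_s)-D/16+62\omega^2.\tag{15}$$

If the epoch ends with $\|r_m\|>R$, then (11) and (12) give $R<\sqrt{\tau D}+8\omega\sqrt\tau$. So $D\ge1024\,\omega^2$, and the additive term in (15) is absorbed.

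**Summing over epochs.** An epoch of length $m$ multiplies the error bound by at most $e^{-\mu\eta m/64}$. An additive term of at most $62\omega^2$ occurs only in the last epoch and in epochs of full length, for which $\eta m\ge\tau/2$. Therefore
$$\Delta(w_{T+1})\le e^{-\mu\eta T/64}\Delta(w_1)+62\omega^2\Big(1+\sum_{k\ge0}e^{-k\mu\tau/128}\Big).$$
Since $\mu\tau\le1$, this proves (8). □
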